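# A Nearly Tight Time Bound for Constant-Factor Reconciliation k-Median with λ ≥ 1

Claude

*Autonomous unpublished manuscript*

## Abstract

Reconciliation $k$-median selects $k$ centers to minimize the $k$-median cost plus $\lambda$ times the sum of the distances between the centers. Spoerhase et al. (2023) gave a constant-factor approximation and left the design of scalable algorithms open. We determine how far the running time can be reduced when each of the $n$ data points is a potential center, $\lambda\ge1$, and the metric is accessed by distance queries. Up to logarithmic factors, the answer is

$$Q(n,k,\lambda)=n+\min\Big\{\frac{n^2}{k},\ \lambda^2k^2+\sqrt k\cdot\min\{n,\lambda k^2\}\Big\}.$$

Every randomized $\alpha$-approximation needs $\Omega(Q/\alpha^2)$ queries, provided that $c\alpha^4\le k\le n/c$ for an absolute constant $c$. Conversely, a randomized algorithm finds the centers of a constant-factor approximation in time $\tilde O(Q)$. For constant $\lambda$, the worst case over $k$ is therefore $\tilde\Theta(n^{4/3})$.

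## 1 INTRODUCTION

A committee should represent its electorate, and its members should be able to agree with one another. Ordozgoiti and Gionis (2019) captured both goals in the *reconciliation $k$-median* problem. Given clients $C$, facilities $F$, a metric $d$ and a parameter $\lambda$, it asks for a set $S$ of exactly $k$ facilities minimizing

$$\sum_{x\in C}d(x,S)+\lambda\sum_{\{i,i'\}\subseteq S}d(i,i').$$

Spoerhase et al. (2023) obtained a constant-factor approximation by guessing an *anchor*, a facility central to the optimal solution. They accelerated it by sparsification, but their algorithm still tries every anchor. On $n$ points with $C=F$, its stated running time is $O(k^5n^2)$. They pose scalability as a challenge for future work.

Classic $k$-median can be approximated within a constant factor in time $\tilde O(nk)$, which is optimal up to logarithmic factors (Mettu and Plaxton, 2004). We show that the second term of the objective changes this bound in both directions.

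**Our Contributions.** Let $C=F$ and $\lambda\ge1$. First, we prove that an $\alpha$-approximation requires $\Omega(Q/\alpha^2)$ distance queries whenever $c\alpha^4\le k\le n/c$ (Theorem 2.2). The bound needs no complexity assumption and holds on ultrametrics.

Second, we give a randomized constant-factor approximation with running time $\tilde O(Q)$ (Theorem 3.1). For constant $\lambda$, a sufficiently large constant ratio, and $k$ in the above range, the complexity is thus as follows, up to logarithmic factors.

| Number of centers | Time and queries |
|---|---|
| $k\le n^{2/5}$ | $n$ |
| $n^{2/5}\le k\le n^{1/2}$ | $k^{5/2}$ |
| $n^{1/2}\le k\le n^{2/3}$ | $n\sqrt k$ |
| $k\ge n^{2/3}$ | $n^2/k$ |

Every entry is smaller than $nk$ by a factor of at least $\sqrt k$. Large $\lambda$ can instead make the problem harder than $k$-median. In their largest experiment, Spoerhase et al. balance the two cost terms by taking $\lambda=2n/(k(k-1))$. For this choice and $k\le\sqrt n$, we have $Q=\Theta(n^2/k^2+n\sqrt k)$. This is always $\Omega(n^{6/5})$, and it exceeds $nk$ when $k\ll n^{1/3}$.

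Third, for separate clients and facilities and $\lambda\ge1$, we obtain time $\tilde O(|C|+k|F|+|F|^2/k)$. The last term is necessary when $c\alpha^4\le k\le|F|/c$, even with one client (Theorem B.1).

**Our Techniques.** The lower bound hides $k$ coincident points among decoy groups of about $k-\sqrt k$ points. Settling for a decoy is expensive, and recognizing one requires seeing a constant fraction of it. We make these points hard to find by mixing them with large, slightly diffuse clusters. Such clusters are cheap to serve but are poor locations for the anchor.

The algorithm exploits the structure that a cheap solution forces on the metric. At each distance scale, either the data is concentrated in few balls, so that neighbors are cheap to count, or a rough count suffices. The two effects balance at about $\sqrt k$ balls, as they do in the lower bound.

**Related Work.** The problem is due to Ordozgoiti and Gionis (2019). We take anchors, and the padding of a solution with the anchor's nearest neighbors, from Spoerhase et al. (2023). We know of no earlier query lower bound specific to this problem.

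Sublinear-time metric algorithms go back to Indyk (1999). Recent results concern min-sum clustering (Karthik et al., 2026) and Steiner tree (Mahabadi et al., 2026). Uniform sampling for $k$-median has been analyzed with errors depending on the diameter (Mishra et al., 2001; Czumaj and Sohler, 2007) or under a bound on cluster sizes (Meyerson et al., 2004). Here the disagreement cost pays for the sampling error. Our anchor potential adapts the facility-location radii of Mettu and Plaxton (2003), which Bădoiu et al. (2005) used for cost estimation.

Lower bounds for same-cluster queries are known for recovering a partition (Mazumdar and Saha, 2016) and for estimating a mode (Shah et al., 2020). Our averaging over the planted location follows the usual argument for best-arm identification (Mannor and Tsitsiklis, 2004).

## 2 QUERY LOWER BOUND

### Preliminaries and Problem Definitions

Outside Appendix B, we have $C=F=X$, $|X|=n$ and $\lambda\ge1$. Put $w=\lambda k$ and $W=\lambda k^2$, and write

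$$\operatorname{serv}(S)=\sum_{x\in X}d(x,S),\qquad \operatorname{dis}(S)=\lambda\sum_{\{i,i'\}\subseteq S}d(i,i'),\qquad \operatorname{star}(S,a)=w\sum_{i\in S}d(i,a).$$

The cost of $S$ is $\operatorname{serv}(S)+\operatorname{dis}(S)$, and $\mathrm{OPT}$ is its minimum over $k$-sets. As in Spoerhase et al. (2023), the triangle inequality and averaging over $a\in S$ show that every $k$-set satisfies

$$\operatorname{dis}(S)\le\operatorname{star}(S,a)\ \text{ for all }a\in X,\qquad \min_{a\in S}\operatorname{star}(S,a)\le2\operatorname{dis}(S).\tag{1}$$

**Definition 2.1.** An *$\alpha$-approximation algorithm* receives $n,k,\lambda$ and adaptively queries distances between points, which it knows only by their names $1,\dots,n$. On every input, with probability at least $2/3$, it returns a $k$-set of cost at most $\alpha\,\mathrm{OPT}$. It need not output an assignment of clients to centers.

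Queries and arithmetic operations take unit time. Bounds are worst-case unless stated otherwise, and $\tilde O$ hides factors polylogarithmic in the number of points.

**Theorem 2.2.** *There is an absolute constant $c$ with the following property. If $\alpha\ge1$, $\lambda\ge1$ and $c\alpha^4\le k\le n/c$, then every $\alpha$-approximation algorithm makes $\Omega(Q(n,k,\lambda)/\alpha^2)$ queries. This holds even for ultrametrics with $C=F$.*

We allow distinct points at distance zero. The cost gap below is strict, so these distances can be replaced by a sufficiently small positive number.

**Construction.** Set

$$\varepsilon=\frac1{25\alpha},\qquad \Delta=\lfloor\sqrt k\rfloor,\qquad h=k-\Delta,\qquad b=\lceil1/\varepsilon\rceil,\qquad D=\varepsilon\sqrt k.$$

For large $c$ we have $h\ge k/2$ and $D\ge3b$. Call integers $t\ge100$ and $g\ge0$ *admissible* if $m=t(2h+g)$ satisfies $m\le n$, $m/t\le k^3$, and at least one of the following:

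* (i) $t\le\varepsilon\sqrt k$ and $m\le\varepsilon W$;
* (ii) $m\le\varepsilon w\sqrt k$.

For admissible $t,g$, the instance $I_0$ consists of *classes*, each divided into *sites*.

1. There are $t$ *light* classes, each with two sites of $h$ points.
2. There are $t$ *heavy* classes of $g$ points each. The light and heavy classes form the *core*, which has $m$ points.
3. The remaining points fill $b$ *ballast* classes, each of capacity $\lceil w\sqrt k\rceil$.
4. Any points still left form the *remote* class, which is a single site.

Heavy and ballast classes are divided arbitrarily into sites of at most $k/2$ points. The distance between two points is

* $0$ if they share a site;
* $1/\sqrt k$ if they lie in different sites of one heavy or ballast class;
* $D$ if exactly one of them is remote;
* $1$ otherwise.

These distances come from nested partitions, so they form an ultrametric. For $1\le i\le t$, the instance $I_i$ differs from $I_0$ only in light class $i$, whose sites now have sizes $k$ and $k-2\Delta$. We call the site of size $k$ *planted*.

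**Analysis.** We first show that a good solution must locate the planted site.

**Lemma 2.3.** *For $i\ge1$, the instance $I_i$ has $\mathrm{OPT}\le6\varepsilon w\sqrt k$.*

*Proof.* Open one center in each nonempty ballast or remote class. In case (i), also open one in each nonempty heavy class and each unplanted light site. This uses fewer than $k$ centers. Open the rest in the planted site.

By (1), with $a$ in the planted site, the disagreement cost is at most $w(D+b+3\varepsilon\sqrt k)$. Serving the ballast costs at most $b\lceil w\sqrt k\rceil/\sqrt k\le2bw$. Serving the core costs at most $m/\sqrt k$ in case (i) and at most $m$ in case (ii), hence at most $\varepsilon w\sqrt k$ in both. The total is at most $5\varepsilon w\sqrt k+3bw\le6\varepsilon w\sqrt k$. ∎

**Lemma 2.4.** *In $I_i$, a $k$-set with at most $k/2$ points in light class $i$ costs at least $w\sqrt k/4$.*

*Proof.* A *cell* is a light site or a class that is not light. Distinct cells are at distance at least $1$. If no cell holds more than $h$ centers, then each center is at distance at least $1$ from $\Delta$ others. The disagreement cost is then at least $\lambda k\Delta/2\ge w\sqrt k/4$.

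Otherwise some cell holds more than $h\ge k/2$ centers. It cannot be a light site. If it is a heavy or ballast class, then no site holds more than $k/2$ centers. Each center is then at distance at least $1/\sqrt k$ from at least $k/2$ others, which costs at least $w\sqrt k/4$.

If it is the remote class, then all ballast classes are full. A ballast class without a center has service cost at least $w\sqrt k$. If each has a center, the disagreement cost is at least $\lambda(k/2)bD\ge w\sqrt k/2$. ∎

Since $6\varepsilon\alpha<1/4$, every $\alpha$-approximate solution of $I_i$ has more than $k/2$ points in light class $i$.

Next we bound how many light points an algorithm can discover. A *class query* on two distinct core names reports whether their classes differ. If they agree, it also reports the class, and both names become *exposed*. Fix $\delta=10^{-5}$.

**Lemma 2.5.** *Assign the core names to classes uniformly at random, subject to the class sizes. An algorithm making $q\le\delta tm/200$ class queries exposes at most $3\delta tk$ light names in expectation.*

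*Proof.* Fix the algorithm's coins, and let it halt if it receives impossible answers. We first study the model in which names choose classes independently, with probabilities proportional to the class sizes. Every class has probability at most $1/t$, and each light class has probability $p=2h/m\le2k/m$.

Before each query, we expose for free any unexposed endpoint that has already taken part in $\lfloor t/2\rfloor$ queries. There are at most $2q/\lfloor t/2\rfloor\le6q/t$ free exposures.

Consider an unexposed name $x$, and condition on the history and on the classes of all other names. This only excludes at most $t/2$ classes for $x$, of total probability at most $1/2$. Hence $x$ lies in any given light class with probability at most $2p$.

Call a query or a free exposure a *hit* if it exposes a new light name. Given the history, a query is a hit with probability at most $2p$, and a free exposure with probability at most $2tp$. On every run, these conditional probabilities sum to at most $14pq\le0.14\,\delta tk$.

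Let $H$ count the hits so far, and let $\Pi$ be the running sum of their conditional probabilities. Then $2^He^{-\Pi}$ is a supermartingale, so at the end $\mathbb E[2^H]\le e^{0.14\delta tk}$. A hit exposes at most two names. By Markov's inequality, more than $\delta tk$ light names are exposed with probability at most

$$e^{0.14\delta tk}\,2^{-\delta tk/2}\le e^{-\delta tk/5}.$$

Now condition on the prescribed class sizes. The mean of a multinomial distribution, when integral, is a most likely outcome. The number of outcomes is at most

$$\binom{m+2t}{2t}\le\Big(e\big(1+\tfrac m{2t}\big)\Big)^{2t}\le k^{8t}.$$

After conditioning, the above probability is therefore at most $k^{8t}e^{-\delta tk/5}$, which is at most $\delta$ for large $c$. There are at most $2tk$ light names, so the expectation is at most $\delta tk+2\delta tk$. ∎

**Lemma 2.6.** *For admissible $t,g$, an $\alpha$-approximation algorithm needs $q\ge\max\{\delta tm/200,\ n/24\}$ queries.*

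*Proof.* Suppose $q\le\delta tm/200$. Name the points outside the core in a fixed way, and name the core uniformly at random. Only queries within the core are informative.

We generate the naming as follows. First assign names to classes. For each class, independently shuffle the list of its points' site labels. Give the $j$-th exposed name of the class the $j$-th label, and hand out the unused labels at the end. The resulting naming is uniform, and each distance query is answered with one class query.

Let $E_i$ be the event that more than $\ell=\lfloor k/1000\rfloor$ names of light class $i$ are exposed, or that more than $k/2$ are output. On $I_0$, Lemma 2.5 and Markov's inequality give

$$\sum_{i=1}^t\mathbb P[E_i]\le\frac{3\delta tk}{\ell+1}+1\le0.04\,t.$$

Fix $i$ with $\mathbb P[E_i]\le0.04$.

The first $\ell$ labels of class $i$ are drawn without replacement from an urn of composition $(h,h)$ in $I_0$, and $(h+\Delta,h-\Delta)$ in $I_i$. For a two-color urn of $N$ balls, the total variation distance between $\ell$ draws with and without replacement is at most $4\ell/N$ (Diaconis and Freedman, 1980, Theorem 4). With replacement, one draw from the second urn has relative entropy at most $(\Delta/h)^2$ with respect to one from the first. By Pinsker's inequality, the two label sequences have total variation distance at most

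$$\frac{8\ell}{2h}+\frac{\Delta\sqrt\ell}{h}\le\frac{8\ell}k+2\sqrt{\frac\ell k}<0.08.$$

Couple these sequences optimally. Use the same coins, class assignment and other lists in both instances. If the sequences agree and $E_i$ does not occur on $I_0$, then the two runs coincide and the algorithm fails on $I_i$. Its success probability is thus at most $0.12$, a contradiction.

For the second bound, name all points of $I_1$ uniformly at random. Reveal the point behind a name when that name is first queried or output. At most $2q+k$ points are revealed, and they form a prefix of a uniformly random ordering. The expected number of output points in light class $1$ is therefore at most $(2q+k)\cdot2k/n$. It must be at least $k/3$, so $2q+k\ge n/6$. As $k\le n/12$, we get $q\ge n/24$. ∎

*Proof of Theorem 2.2.* We have $Q\le n+Q_1+Q_2$, where

$$Q_1=\min\{n^2/k,\ w^2\},\qquad Q_2=\min\{n^2/k,\ n\sqrt k,\ W\sqrt k\}.$$

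First take $g=0$ and $t=\lfloor\min\{n,\varepsilon w\sqrt k\}/(2k)\rfloor$. For large $c$, this choice is admissible through (ii), and $tm\ge t^2k=\Omega(\varepsilon^2Q_1)$. Lemma 2.6 gives the bound $\Omega(n+\varepsilon^2Q_1)$. If $\lambda\ge\sqrt k$, then $Q_2\le Q_1$ and we are done.

Otherwise let $m_0=\min\{n,\varepsilon W\}$, and take

$$t=\lfloor\min\{\varepsilon\sqrt k,\ n/(2k)\}\rfloor,\qquad g=\lfloor m_0/t\rfloor-2h.$$

Since $m_0/t\ge2k$, we have $g\ge0$ and $m_0/2\le m\le m_0\le k^{5/2}$. The choice is admissible through (i). Using $nW/k\ge n\sqrt k$, we obtain

$$tm=\Omega\big(\varepsilon^2\min\{\sqrt k,n/k\}\cdot\min\{n,W\}\big)=\Omega(\varepsilon^2Q_2).$$

A second application of Lemma 2.6 finishes the proof. ∎

## 3 A MATCHING ALGORITHM VIA SAMPLING

This section shows that, for large constant $\alpha$, Theorem 2.2 is optimal up to logarithmic factors. The lemmas are proved in Appendix A.

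**Theorem 3.1.** *For $C=F$, $1\le k\le n$ and $\lambda\ge1$, there is a randomized $O(1)$-approximation algorithm with running time $\tilde O(Q(n,k,\lambda))$. Its ratio is independent of $n$, $k$ and $\lambda$.*

Fix an optimal solution $S^*$ and, by (1), an anchor $o\in S^*$ with $\operatorname{star}(S^*,o)\le2\,\mathrm{OPT}$. In particular, $S^*$ has diameter at most $2\,\mathrm{OPT}/w$. Let $N(a,r)$ denote the closed ball of radius $r$ around $a$.

### 3.1 Reduction to Finding an Anchor

We first replace the clients by a small set $T$ with weights $\omega_u$. Write $\operatorname{serv}_T(S)=\sum_{u\in T}\omega_ud(u,S)$.

**Lemma 3.2.** *In time $\tilde O(n)$, with probability at least $0.95$, we can compute $T\subseteq X$ with $|T|\le k$, $|T|^2=\tilde O(n)$, and weights $\omega_u\ge1$ of sum at most $2n$, such that $\operatorname{serv}_T(S^*)=O(\mathrm{OPT})$ and every $k$-set $S$ has cost $O(\operatorname{serv}_T(S)+\operatorname{dis}(S)+\mathrm{OPT})$.*

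From now on, we condition on this event. We rate an anchor by two quantities. The first is the cost of collecting $k$ points of a set $Y$ around it:

$$B_Y(a)=\min\{\operatorname{star}(K,a):K\subseteq Y,\ |K|=k\}.$$

The second estimates the cost of serving $T$. For $u\in T$ and integers $\ell\ge0$ with $2^\ell\le\omega(T)$, let $r_{u,\ell}$ be the least $r$ with $\omega(T\cap N(u,r))\ge2^\ell$. Define

$$\varphi_u(z)=\min\Big\{z,\ \min_\ell\big(r_{u,\ell}+wz/2^\ell\big)\Big\},\qquad G(a)=\sum_{u\in T}\omega_u\varphi_u(d(u,a)).$$

After sorting the distances within $T$, one evaluation of $G$ takes time $\tilde O(|T|)$. We can therefore find a minimizer $a_0$ of $G$ over $T$ in time $\tilde O(n)$.

**Lemma 3.3.** *The following hold for every $a\in X$.*

* *(a) $G(a)\le4(\operatorname{serv}_T(S)+\operatorname{star}(S,a))$ for every $k$-set $S$. In particular, $G(o)=O(\mathrm{OPT})$.*
* *(b) In time $\tilde O(n)$ we can find a $k$-set $S$ with $\operatorname{serv}_T(S)+\operatorname{dis}(S)\le4G(a)+B_X(a)$.*
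* *(c) If $d(a,a_0)\le2d(o,a_0)$, then $G(a)\le8G(o)$.*

It thus suffices to find $a$ with $G(a)+B_X(a)=O(\mathrm{OPT})$.

### 3.2 Searching for the Anchor

Let $Y$ consist of the $M=\min\{n,\lceil2W\rceil\}$ points nearest to $a_0$. This set need not contain $o$, but it contains many adequate substitutes.

**Lemma 3.4.** *For an absolute constant $\gamma\ge2$, at least $k/2$ points $a\in Y$ satisfy $G(a)+B_Y(a)\le\gamma\,\mathrm{OPT}$.*

Draw a sequence $A$ of $L=\lceil10M/k\rceil$ independent uniform *candidates* from $Y$. The next lemma tests all candidates together.

**Lemma 3.5.** *Given $V>0$ with $V\ge2\,\mathrm{OPT}$, there is a test with expected running time $\tilde O(w^2+M\sqrt k)$, where the expectation includes the choice of $A$. With probability at least $0.99$, it accepts every candidate with $B_Y(a)\le V$ and none with $B_Y(a)>102V$.*

**Algorithm 1: Anchor search**

1. Compute $T$, $a_0$, $Y$ and $A$. Evaluate $G$ on $A$.
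2. If $n^2/k\le w^2+M\sqrt k$, make every candidate a *finalist*.
3. Otherwise make $a_0$ a finalist. For each positive value $V=B_X(a_0)/2^j$ with $0\le j\le\lceil\log_2(5n^2)\rceil$:
   * run the test of Lemma 3.5, stopping it after $100$ times its expected time bound;
   * if it accepts any candidates, make one with the smallest $G$ a finalist.
4. Choose the finalist minimizing $G+B_X$, and return the set given by Lemma 3.3(b).

*Proof of Theorem 3.1.* Step 1 takes time $\tilde O(n+Lk)=\tilde O(n)$. Evaluating a finalist takes time $\tilde O(n)$. The total is $\tilde O(n^2/k)$ if Step 2 applies and $\tilde O(n+w^2+M\sqrt k)$ otherwise. In both cases this is $\tilde O(Q)$.

With probability at least $1-e^{-5}$, some candidate satisfies Lemma 3.4. Since $B_X\le B_Y$, this suffices if Step 2 applies.

In Step 3, if $B_X(a_0)\le\gamma\,\mathrm{OPT}$, then $a_0$ is a suitable finalist by Lemma 3.3(c). Suppose not. Here $w^2<n^2/k$, so $W\le n^2$. Since $a_0$ is a client, $d(a_0,o)\le\mathrm{OPT}+2\,\mathrm{OPT}/w\le3\,\mathrm{OPT}$. Hence

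$$B_X(a_0)\le\operatorname{star}(S^*,o)+W\,d(a_0,o)\le5n^2\,\mathrm{OPT}.$$

Some tested value $V$ therefore lies in $[\gamma\,\mathrm{OPT},2\gamma\,\mathrm{OPT}]$, and this value does not depend on $A$. Its test finishes and is correct except with probability $0.02$. It then yields a finalist with $G\le\gamma\,\mathrm{OPT}$ and $B_X\le204\gamma\,\mathrm{OPT}$.

Lemmas 3.2 and 3.3(b) give the ratio. The total failure probability is at most $0.05+e^{-5}+0.02<1/3$. ∎

## 4 CONCLUSION, LIMITATIONS, AND FUTURE WORK

For $C=F$, $\lambda\ge1$ and $k$ in the range of Theorem 2.2, we have determined the time needed for a sufficiently large constant approximation ratio, up to logarithmic factors. The bounds for $\lambda=1$ extend to any fixed $\lambda>0$, with constants depending on $\lambda$, because the objectives differ by a constant factor.

Our approximation ratio is large and unoptimized, and we have not implemented the algorithm. Small ratios and deterministic algorithms may need more queries. The transition to the $nk$ bound of $k$-median as $\lambda\to0$ also remains open.

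## A OMITTED PROOFS OF SECTION 3

We use the following result of Mettu and Plaxton (2004). On $N$ points with polynomially bounded aspect ratio, a constant-factor $k$-median solution can be found with high probability in time $\tilde O(Nk)$.

The restriction on the aspect ratio can be removed. Farthest-first traversal (Gonzalez, 1985) finds, in time $O(Nk)$, a set of $k$ centers whose covering radius $\rho$ places the $k$-median optimum in $[\rho/2,N\rho]$. If $\rho=0$, these centers are optimal. Otherwise use the distance $\min\{d,N^2\rho\}+\rho/N$ between distinct points. This at most triples the optimum. For $N$ above a constant, a constant-factor solution uses no truncated distance.

Throughout, $c_1$ is a sufficiently large absolute constant.

*Proof of Lemma 3.2.* Let $v=\min\{w,n\}\ge k$. Include each point in a set $J$ independently with probability $p=\min\{1,c_1\ln n/v\}$. Put $\operatorname{serv}_J(S)=p^{-1}\sum_{x\in J}d(x,S)$. By the Chernoff and Markov inequalities, with probability at least $0.98$,

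$$pn/2\le|J|\le2pn,\qquad \operatorname{serv}_J(S^*)\le100\,\mathrm{OPT}.$$

We abort if the size bounds fail.

With probability at least $0.99$, every set $E=\{x:d(x,H)>r\}$, where $\emptyset\ne H\subseteq X$ and $r\ge0$, also satisfies

$$|E|\le2|E\cap J|/p+v|H|.\tag{2}$$

This is trivial if $p=1$. Otherwise a violation requires $|E|>v|H|$ and $|E\cap J|<p|E|/2$, which has probability at most $n^{-c_1|H|/8}$. There are at most $n^{j+1}$ nonempty sets $E$ arising from sets $H$ of size $j$, so a union bound applies.

Let $T$ be a constant-factor $k$-median solution on $J$, found with probability at least $0.99$. Take $T=J$ if $|J|\le k$. Each point of $J$ gives weight $1/p$ to a nearest center, with centers choosing themselves. Since $|J|=\tilde O(n/k)$, the running time and $|T|^2\le k|J|$ are both $\tilde O(n)$.

Moving the centers of $S^*$ to their nearest points of $J$ at most doubles $\operatorname{serv}_J(S^*)$. Thus $\operatorname{serv}_J(T)=O(\mathrm{OPT})$, and

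$$|\operatorname{serv}_T(S)-\operatorname{serv}_J(S)|=O(\mathrm{OPT})\quad\text{for every }S.\tag{3}$$

This proves $\operatorname{serv}_T(S^*)=O(\mathrm{OPT})$.

Now fix a $k$-set $S$ and $a\in S$ with $\operatorname{star}(S,a)\le2\operatorname{dis}(S)$. Let

$$\Lambda=\operatorname{serv}_J(S)+\operatorname{serv}_J(S^*)+\operatorname{star}(S,a)+\mathrm{OPT},\qquad\rho=2\Lambda/v.$$

By averaging, some $y\in J$ has $d(y,S)+d(y,S^*)\le2\Lambda/n\le\rho$. The diameter of $S^*$ is also at most $\rho$. Hence every $x$ satisfies

$$d(x,S)\le d(x,S^*)+2\rho.\tag{4}$$

Let $S_r=\{a\}\cup\{i\in S:d(i,a)>r\}$. Then $d(x,S)\le d(x,S_r)\le d(x,S)+r$. Applying (2) to $S_r$ with radius $2r$ gives

$$|\{x:d(x,S)>2r\}|\le\frac2p\,|\{x\in J:d(x,S)>r\}|+v|S_r|.$$

Integrating over $0\le r\le\rho$, we get

$$\frac12\sum_x\min\{d(x,S),2\rho\}\le2\operatorname{serv}_J(S)+v\rho+\operatorname{star}(S,a)\le4\Lambda.$$

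With (4), this yields $\operatorname{serv}(S)\le8\Lambda+\mathrm{OPT}$. The lemma follows from (3). ∎

*Proof of Lemma 3.3.* Each $\varphi_u$ is concave and nondecreasing, with $\varphi_u(0)=0$. It is therefore subadditive.

(a) Cluster $T$ by nearest center in $S$. Consider a nonempty cluster with center $i$, weight $\Omega_i$ and weighted mean distance $\mu_i$ to $i$. For a point $u$ in it, Markov's inequality and $\omega_u\ge1$ show that $N(u,d(u,i)+2\mu_i)$ has weight at least $\max\{1,\Omega_i/2\}$. So some $\ell$ has $2^\ell\ge\Omega_i/4$ and $r_{u,\ell}\le d(u,i)+2\mu_i$. Thus

$$\varphi_u(d(u,a))\le\varphi_u(d(u,i))+\varphi_u(d(i,a))\le2d(u,i)+2\mu_i+\frac{4w\,d(i,a)}{\Omega_i}.$$

Multiply by $\omega_u$ and sum over $u$.

(b) Write $\rho_u=\varphi_u(d(u,a))$. Start with $H=\{a\}$, scan $T$ in nondecreasing order of $\rho_u$, and add $u$ whenever $d(u,H)>2\rho_u$. At the end, $\operatorname{serv}_T(H)\le2G(a)$.

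An added point $u$ has $\rho_u<d(u,a)$, so $\rho_u=r_{u,\ell}+w\,d(u,a)/2^\ell$ for some $\ell$. Consequently,

$$w\,d(u,a)\le\rho_u\cdot\omega(T\cap N(u,\rho_u)).$$

The balls $N(u,\rho_u)$ of added points are disjoint. Moreover, every $u'\in T\cap N(u,\rho_u)$ has $\rho_{u'}\ge\rho_u/2$. This is clear unless $u'$ was scanned before $u$. In that case, when $u$ is scanned, $2\rho_u<d(u,H)\le\rho_u+2\rho_{u'}$. Summing over the balls gives $\operatorname{star}(H,a)\le2G(a)$.

If $|H|=k+1$, then $H=T\cup\{a\}$, and we delete $a$ at no cost. If $|H|<k$, we pad $H$ using the $k$ points nearest to $a$, which adds at most $B_X(a)$ to the star cost. Now apply (1).

(c) If $a'$ is a point of $T$ nearest to $o$, then $d(u,a')\le2d(u,o)$ for all $u\in T$. Hence $G(a_0)\le G(a')\le2G(o)$. The hypothesis on $a$ gives $d(u,a)\le3d(u,a_0)+2d(u,o)$. By subadditivity, $G(a)\le3G(a_0)+2G(o)\le8G(o)$. ∎

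*Proof of Lemma 3.4.* Let $R=\max_{y\in Y}d(y,a_0)$.

Suppose first that $Y=X$ or $d(o,a_0)\le R/2$. Replace every point of $S^*\setminus Y$ by an unused point of $Y$. A removed point is at distance at least $R/2$ from $o$, and its replacement is at distance at most $3R/2$. The resulting $k$-set $K\subseteq Y$ has $\operatorname{star}(K,o)\le6\,\mathrm{OPT}$.

At least half of the points $a\in K$ then lie within $12\,\mathrm{OPT}/W$ of $o$. They satisfy $B_Y(a)\le18\,\mathrm{OPT}$ and $\operatorname{star}(S^*,a)\le14\,\mathrm{OPT}$. By Lemma 3.3(a), they also satisfy $G(a)=O(\mathrm{OPT})$.

In the remaining case, $M\ge2W$ and $R<2d(o,a_0)$. By Lemma 3.3(c), $G=O(\mathrm{OPT})$ throughout $Y$. At most $W$ points are farther than $\mathrm{OPT}/W$ from $S^*$. Hence at least $W\ge k^2$ points of $Y$ are within this distance of $S^*$, and some $k$ of them are within this distance of the same center. Each of these $k$ points has $B_Y(a)\le2\,\mathrm{OPT}$. ∎

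*Proof of Lemma 3.5.* Define the deficit $f(a,r)=\max\{0,k-|Y\cap N(a,r)|\}$. It is nonincreasing in $r$, and

$$B_Y(a)=w\int_0^\infty f(a,r)\,dr.\tag{5}$$

Let $s$ range over the powers of two in $[1,k]$, let $\sigma$ be their number, and put $r_s=V/(ws)$.

*The test.* For each $s$, perform the following steps with $r=r_s$.

1. Scan $A$ in order. Make a candidate a *pivot* if it is farther than $4r$ from all earlier pivots.
2. Sample $Z\subseteq Y$ by including each point independently with probability $p=\min\{1,c_1\sigma^2k\ln n/s^2\}$.
3. Each $z\in Z$ scans the pivots in order. It stops at, and is assigned to, the first pivot within distance $8r$, if there is one.
4. For $a\in A$, let $\nu(a)$ be the number of points assigned to pivots within $9r$ of $a$. Set $e_s(a)=\max\{0,k-\nu(a)/p\}$.

Accept $a$ if $e_1(a)=0$ and $\sum_se_s(a)/s\le3$.

*Correctness.* Every candidate $a$ is within $4r$ of a pivot. A sampled point within $r$ of $a$ is therefore assigned, and its pivot is within $9r$ of $a$. It follows that

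$$|Z\cap N(a,r)|\le\nu(a)\le|Z\cap N(a,17r)|.$$

For a fixed $E\subseteq Y$, the quantities $\min\{k,|Z\cap E|/p\}$ and $\min\{k,|E|\}$ are equal if $p=1$. Otherwise they differ by more than $s/\sigma$ with probability at most $2\exp(-ps^2/(3\sigma^2k))=2n^{-c_1/3}$. This is the Chernoff bound, applied to $E$ if $|E|\le k$ and to a $k$-subset of $E$ otherwise. So with probability at least $0.99$, all candidates and scales satisfy

$$f(a,17r_s)-s/\sigma\le e_s(a)\le f(a,r_s)+s/\sigma.\tag{6}$$

For $s=1$ we have $p=1$, so (6) holds without the error terms.

Suppose $B_Y(a)\le V$. The $k$ points of $Y$ nearest to $a$ lie within $r_1$, so $e_1(a)=0$. Integrating (5) over the intervals $(r_s/2,r_s]$ gives $\sum_sf(a,r_s)/s\le2$. By (6), $a$ is accepted.

Conversely, suppose $a$ is accepted. Then $f(a,17r_1)=0$ and $\sum_sf(a,17r_s)/s\le4$. Split the integral (5) at the radii $17r_s$. Since the largest $s$ exceeds $k/2$,

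$$B_Y(a)\le34V+17V\sum_{s\ge2}\frac{f(a,17r_s)}s\le102V.$$

*Running time.* Fix $s$. Steps 1, 2 and 4 take time $O(L^2+M)=O(w^2+M)$, because $M\le3wk$. It remains to bound Step 3.

The set $U$ of points of $Y$ farther than $r$ from $S^*$ has size at most $\mathrm{OPT}/r\le ws$. At most $2\,\mathrm{OPT}/(wr)\le s$ centers of $S^*$ are farther than $r$ from $o$. Every point of $Y\setminus U$ lies within $r$ of one of those centers or within $2r$ of $o$. Thus $Y\setminus U$ can be partitioned into at most $s+1$ nonempty parts of diameter at most $4r$. Each part contains at most one pivot.

Let $z$ lie in a part $P$. Once a candidate from $P$ has been scanned in Step 1, some pivot is within $8r$ of $z$. So $z$ examines at most $s+1$ pivots outside $U$, together with at most those candidates from $U$ that precede the first candidate from $P$. Even in an infinite sequence of draws, the expected number of the latter is $|U|/|P|$. A point of $U$ examines at most $s+1+L|U|/M$ pivots in expectation.

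Since $Z$ is independent of $A$, the expected number of examinations is at most

$$p\Big((s+1)M+(s+1)|U|+\frac{L|U|^2}M\Big)=O\Big(psM+\frac{ps^2w^2}k\Big).$$

Finally, $ps^2=\tilde O(k)$ and $ps\le\sqrt{ps^2}=\tilde O(\sqrt k)$. Each scale therefore takes expected time $\tilde O(M\sqrt k+w^2)$, and there are $O(\log n)$ scales. ∎

## B BOUNDS FOR THE CASE $C\ne F$

**Theorem B.1.** *For arbitrary $C,F$ and $\lambda\ge1$, there is a randomized $O(1)$-approximation algorithm with running time $\tilde O(|C|+k|F|+|F|^2/k)$. If $\alpha\ge1$ and $c\alpha^4\le k\le|F|/c$, then every $\alpha$-approximation algorithm makes $\Omega(|F|^2/k)$ queries, for any number $|C|\ge1$ of clients.*

*Proof.* For the lower bound, take the core of Section 2 as facilities, with $g=0$ and $t=\lfloor(|F|-1)/(2h)\rfloor$. Make the remaining facilities singleton sites at distance $1$ from all others, and place all clients at one of them.

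Opening that facility and $k-1$ planted points costs at most $w$. A solution with at most $k/2$ points in the planted class has at most $h$ points in every site. It therefore costs at least $w\Delta/2>\alpha w$. Apart from this gap, Lemma 2.5 and the coupling in Lemma 2.6 use only $t\ge100$, $m/t\le k^3$ and that $k$ is large. They give $\Omega(tm)=\Omega(|F|^2/k)$ queries.

For the upper bound, run the construction of Lemma 3.2 on $C$, with $v=\min\{w,|C|\}$ and with $\ln(|C|+|F|)$ in place of $\ln n$. Its proof applies with $H\subseteq F$ in (2), and it takes time $\tilde O(|C|+k)$.

Move each point of $T$ to its nearest facility, merging weights where necessary. This takes time $O(k|F|)$ and changes every value $\operatorname{serv}_T(S)$ by at most $\operatorname{serv}_T(S^*)=O(\mathrm{OPT})$. Parts (a) and (b) of Lemma 3.3 now hold with $F$ in place of $X$, with time $\tilde O(k^2+|F|)$.

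By the first case in the proof of Lemma 3.4, at least $k/2$ facilities satisfy $G(a)+B_F(a)=O(\mathrm{OPT})$. Sample $\lceil10|F|/k\rceil$ facilities, evaluate $G+B_F$ on each, and apply Lemma 3.3(b) to the best. ∎

Within the stated range of $k$, the two bounds match up to logarithmic factors when $k\le\sqrt{|F|}$ and $|C|\le|F|^2/k$.

The lower bound also qualifies the running time $O(k^5|F||C|/\varepsilon)$ in Corollary 3.3 of Spoerhase et al. (2023), which is linear in $|F|$ for fixed $k$, $|C|$ and $\varepsilon$. With access only to distances, that bound must be read as excluding the nearest-neighbor computations in line 10 of their Algorithm 1. For large constant $k$, no constant-factor approximation avoids quadratic dependence on $|F|$.
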